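\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Minimum Settling Time of Fully Actuated Discrete-time Polynomial Systems with $p$ Unknown Coefficients per Equation, to Within $p+1$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast feedback can settle an uncertain nonlinear discrete-time (DT) system from all initial conditions. The systems are fully actuated, their state is measured, and each equation contains at most $p$ monomials whose unknown coefficients range independently over known intervals. An explicit linear program, built from the exponents alone, defines a horizon $H$. Under bounded additive perturbations of any positive size, the least time in which a causal controller can confine the state to a fixed bounded set lies between $H$ and $H+p+1$. If $H$ is infinite, no controller keeps all solutions bounded. Every stabilizable system of this class can therefore be made fixed-time attractive. The same bounds hold for the optimal expected entrance time under independent log-concave noise. When each equation has one monomial and the exponent matrix is irreducible with spectral radius $b<4$, the minimum settling time is within one step of $\lfloor\pi/\arccos(\sqrt b/2)\rfloor$. For a family of quartic systems with $n$ states that settle in three steps without noise, arbitrarily small perturbations raise it to $(2\pi/\sqrt3+o(1))2^n$.
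\end{abstract}

\section{Introduction}

A stability guarantee is most useful when it comes with a deadline. Finite-time stability \cite{bhat,haddad} provides a deadline for each initial condition, and fixed-time stability \cite{polyakov} provides one that is common to all of them. Tatari and Modares \cite{tatari} brought the fixed-time notion to discrete-time (DT) systems and gave sufficient Lyapunov conditions in the nominal, perturbed and stochastic settings. Fixed-time input-to-state stability \cite{rubaiyat} and fixed-time stabilization of switched linear systems \cite{picchiotti} have since been developed in discrete time.

The purpose stated in \cite{tatari}, and left there for future work, is fixed-time control and identification. For a fully actuated plant with a known model, one step suffices. The difficulty appears when the model has to be learned from noisy data while the state is large. Two questions then precede any design: when is a fixed deadline possible, and what is the earliest one?

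The literature on the capability of feedback addresses the weaker question of boundedness. A scalar plant with one unknown coefficient and growth $|y|^b$ is stabilizable exactly when $b<4$, under Gaussian \cite{guo} or bounded \cite{lixie} noise. With several coefficients, the threshold becomes a polynomial criterion \cite{xieguo,lixieguo,lilam}. Later works treat scalar plants with irregular growth \cite{liuli}, an unknown exponent \cite{liuexp} or an unknown input gain \cite{liugain}, as well as nonparametric vector plants \cite{liuvec}. A finite count of growth steps is implicit in scalar stabilizability proofs such as that of \cite[Lemmas 3.6 and 3.7]{liuli}. To our knowledge, however, the best settling time over all controllers has not been determined.

This paper answers both questions, the second up to $p+1$ steps, for fully actuated polynomial systems of any dimension with at most $p$ independent unknown coefficients per equation. The answer is the shortest feasible horizon $H$ of a linear program. Against any controller, the information gained along a suitable trajectory solves this program as soon as the state becomes small. Conversely, the partial sums of any solution are the exponents of a probing trajectory that a controller can follow. It results that stabilizability under bounded perturbations already implies that fixed-time attractiveness can be achieved, and that the necessary time can be exponential in the dimension.

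Probing is the classical idea of dual control \cite{feldbaum}, and active identification is also used in \cite{liugain}. The expression of prediction errors through determinant ratios follows \cite{guo,xieguo}. The linear program and the two reductions between it and the control problem are the contribution of this paper.

Section II defines the program and constructs the controller. Section III proves the lower bound under deterministic perturbations and computes $H$ for single-term equations. Section IV treats stochastic noise, and Section V gives examples. \vspace{6pt}

\textbf{Notations:} $\mathbb N$ includes zero, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. For $\alpha\in\mathbb N^n$, $y^\alpha=\prod_jy_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Empty sums are zero and empty determinants are one. A density is log-concave if its logarithm is concave, with the value $-\infty$ allowed, and its upper semicontinuous version is always used. The constants $C$ and $M$ may change between lines. They never depend on time, on the initial condition, or on the realized parameters and noise.

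\section{Fixed-time Stabilization for Uncertain Discrete-time Systems}

Consider the DT system
\begin{equation}
y_i(k+1)=f_i(y(k))+\theta_i^T\phi_i(y(k))+u_i(k)+w_i(k),\qquad \phi_i(y)=(y^\alpha)_{\alpha\in\mathcal A_i},\qquad i=1,\dots,n, \label{sys}
\end{equation}
with measured state $y(k)\in\mathbb R^n$, input $u(k)\in\mathbb R^n$ and perturbation $w(k)\in\mathbb R^n$. The following assumption is in force throughout.

\begin{assumption}
The Borel function $f$ and the finite sets $\mathcal A_i\subset\mathbb N^n\setminus\{0\}$, not all empty, are known. The constant vector $\theta=(\theta_1,\dots,\theta_n)$ is only known to lie in $\Theta=\prod_i\Theta_i$, where each $\Theta_i$ is a compact box with nonempty interior. If $\mathcal A_i$ is empty, $\Theta_i$ is a point of volume one.
\end{assumption}

Let $p_i$ be the cardinality of $\mathcal A_i$, let $p=\max_ip_i$ and $P=\sum_ip_i$, and let $d$ be the largest degree $|\alpha|$ that occurs. A \emph{controller} is any sequence of maps giving $u(k)$ as a function of $y(0),\dots,y(k)$. At time $k\ge1$ it knows
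\[
z_i(k)=y_i(k)-f_i(y(k-1))-u_i(k-1)=\theta_i^T\phi_i(y(k-1))+w_i(k-1).
\]
The next definition applies the fixed-time attractiveness of \cite{tatari} to the closed loop.

\begin{definition}[Minimum settling time]
Fix $\delta>0$, and consider all solutions with $y(0)\in\mathbb R^n$, $\theta\in\Theta$ and $|w_i(k)|\le\delta$.
\begin{enumerate}
\item System \eqref{sys} is \emph{stabilizable} if some controller makes each of these solutions bounded.
\item A controller makes \eqref{sys} \emph{fixed-time attractive with settling time $N$} if one bounded set contains $y(k)$ for all $k\ge N$ and all these solutions.
\item The \emph{minimum settling time} $N^*$ is the least such $N$ over all controllers, and is infinite if there is none.
\end{enumerate}
\end{definition}

Call an ordering $\alpha_1,\dots,\alpha_{p_i}$ of $\mathcal A_i$ \emph{admissible} if no monomial precedes one of its multiples, that is, if $\alpha_l\le\alpha_r$ never holds for $l<r$. For $x_1,\dots,x_p\in\mathbb R^n$, let
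\begin{equation}
G_i(x_1,\dots,x_p)=\max_{\text{admissible orderings of }\mathcal A_i}\ \sum_{l=1}^{p_i}\alpha_l^Tx_l .
\end{equation}
As a maximum of linear forms, $G_i$ is subadditive and positively homogeneous.

\begin{definition}[Information horizon]
An integer $h\ge1$ is \emph{feasible} if there are nonnegative vectors $\rho(0),\dots,\rho(h-1)\in\mathbb R^n$, extended by $\rho(j)=0$ at all other integers, such that
\begin{equation}
\sum_{j=0}^k\rho_i(j)\ \ge\ 1+G_i\big(\rho(k-1),\dots,\rho(k-p)\big),\qquad i=1,\dots,n,\quad k\ge0. \label{LP}
\end{equation}
The \emph{information horizon} $H$ is the least feasible $h$, and is infinite if there is none.
\end{definition}

\begin{remark}
The constraints with $k\ge h+p$ follow from those with $k=0$, which state that $\rho(0)\ge\mathbf 1$. Hence \eqref{LP} is a finite linear program for each $h$. It does not involve $f$, $\Theta$ or $\delta$.
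\end{remark}

For the rest of this section, suppose that $H<\infty$, fix a solution $\rho$ with $h=H$, and put $N=H+p+1$. Define
\begin{equation}
e(t)=(d+1)\sum_{j<t}\rho(j),\qquad g_i(t)=G_i\big(e(t),\dots,e(t-p+1)\big). \label{edef}
\end{equation}
The sequence $e(t)$ is nondecreasing, vanishes for $t\le0$, and is constant for $t\ge H$. Also, $e(1)\ge(d+1)\mathbf 1$. For points $x(1),\dots,x(t)\in\mathbb R^n$, let
\[
Q_{i,t}=\det\Big(I+\sum_{j=1}^t\phi_i(x(j))\phi_i(x(j))^T\Big).
\]

\begin{lemma}\label{weights}
For every $i$,
\begin{equation}
g_i(t)-g_i(t-1)\le e_i(t+1)-1\quad(t\ge1),\qquad g_i(N-1)=g_i(N-2). \label{incr}
\end{equation}
Moreover, there are $\gamma(1),\dots,\gamma(N-1)\in(1,2)^n$ and $\eta,R_0>0$ with the following property. If $0\le t\le N-1$, $R\ge R_0$, and
\begin{equation}
\big|R^{-e_l(j)}x_l(j)-\gamma_l(j)\big|\le\eta,\qquad 1\le j\le t,\quad 1\le l\le n, \label{tube}
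\end{equation}
then $C^{-1}\le R^{-2g_i(t)}Q_{i,t}\le C$ for every $i$.
\end{lemma}

\textbf{Proof} Subadditivity and \eqref{LP} give
\[
g_i(t)-g_i(t-1)\le(d+1)\,G_i\big(\rho(t-1),\dots,\rho(t-p)\big)\le e_i(t+1)-(d+1).
\]
All the arguments of $G_i$ in $g_i(N-1)$ and $g_i(N-2)$ equal $e(H)$. This proves \eqref{incr}.

Give the variable $x_l(j)$ the weight $e_l(j)$. We show that $Q_{i,t}$ has weighted degree $2g_i(t)$. By the Cauchy--Binet formula, $Q_{i,t}$ is the sum of the squares of all square minors of the matrix $[x(j)^\alpha]_{j\le t,\,\alpha\in\mathcal A_i}$, including the empty minor. The terms of a minor are distinct monomials, and leading parts of real squares cannot cancel. Since $e(j)=0$ for $j\le0$, half of the weighted degree is therefore the maximum of
\[
\sum_{\alpha\in\mathcal A_i}\alpha^Te(j(\alpha))
\]
over all injections $j(\cdot)$ of $\mathcal A_i$ into the integers not exceeding $t$.

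Because $e$ is nondecreasing, the image can be taken to be $\{t-p_i+1,\dots,t\}$. If $\alpha\le\beta$ and $j(\alpha)>j(\beta)$, exchanging these two values does not decrease the sum and strictly increases $\sum_\alpha|\alpha|j(\alpha)$. Finitely many exchanges thus lead to an admissible ordering, and the maximum is $g_i(t)$.

Choose $\gamma$ at which the leading parts of the finitely many polynomials $Q_{i,t}$ are all nonzero, hence positive. They are bounded above and away from zero on a small closed neighborhood of $\gamma$. The other terms carry smaller powers of $R$, which proves the last claim. \hfill$\square$ \vspace{6pt}

The controller is now described. Let $W=(P+1)N$. Let $\hat\theta_i(k)$ be the minimizer of least norm, over $\vartheta\in\Theta_i$, of
\[
\sum_{t=\max\{0,k-W\}}^{k-1}\big(z_i(t+1)-\vartheta^T\phi_i(y(t))\big)^2 ,
\]
and apply
\begin{equation}
u_i(k)=v_i(k)-f_i(y(k))-\hat\theta_i(k)^T\phi_i(y(k)). \label{ctrl}
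\end{equation}
The target $v(k)$ is generated in consecutive rounds, the first of which starts at time zero. Suppose that a round starts at $k_0$, and let $R=\|y(k_0)\|$.
\begin{itemize}
\item If $R\le1$, the round is \emph{short}. It ends at $k_0+1$, and $v(k_0)=0$.
\item If $R>1$, the round is \emph{long}. It ends at $k_0+N$, and
\[
v_i(k_0+t-1)=\gamma_i(t)R^{e_i(t)}\quad(1\le t\le N-1),\qquad v(k_0+N-1)=0 .
\]
\end{itemize}
This controller is Borel measurable and uses no information about the perturbation.

\begin{theorem}\label{upper}
Let $H<\infty$, $N=H+p+1$ and $K=2(P+2)N$. Write $\delta_k=\max\{\|w(t)\|:t\ge0,\ k-K\le t<k\}$. Under \eqref{ctrl}, for all $y(0)\in\mathbb R^n$, all $\theta\in\Theta$ and all sequences $w$,
\begin{align}
\|y(k)\|&\le C(1+\delta_k)^M, && k\ge N, \label{big}\\
\|y(k)\|&\le C\max\{\delta_k^{1/(P+1)},\delta_k^M\}, && k\ge K. \label{small}
\end{align}
For $w\equiv0$, the origin is globally fixed-time stable for the plant state: it is Lyapunov stable, and $y(k)=0$ for all $k\ge K$.
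\end{theorem}

\textbf{Proof} We first bound the tracking error, then prove \eqref{big}, and finally prove \eqref{small}.

\emph{Part 1.} With $\tilde\theta_i=\theta_i-\hat\theta_i(k)$, the closed loop is
\begin{equation}
y_i(k+1)=v_i(k)+\tilde\theta_i^T\phi_i(y(k))+w_i(k),\qquad\|\tilde\theta_i\|\le C. \label{loop}
\end{equation}
Suppose that $\|w(t)\|\le\mu$ for $k-W\le t\le k$. The true parameter competes in the minimization, so the triangle inequality gives $\sum_{t\in J}(\tilde\theta_i^T\phi_i(y(t)))^2\le4W\mu^2$ for every $J\subset[k-W,k)\cap\mathbb N$. For $\lambda>0$, let $\Sigma_J=\lambda^2I+\sum_{t\in J}\phi_i(y(t))\phi_i(y(t))^T$. Then $\tilde\theta_i^T\Sigma_J\tilde\theta_i\le C(\lambda+\mu)^2$, and the Cauchy--Schwarz inequality yields
\begin{equation}
|y_i(k+1)-v_i(k)|\le C(\lambda+\mu)\,q_i(k),\qquad
q_i(k)^2=1+\phi_i(y(k))^T\Sigma_J^{-1}\phi_i(y(k))=\frac{\det\Sigma_{J\cup\{k\}}}{\det\Sigma_J}. \label{track}
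\end{equation}

\emph{Part 2.} Consider a round from $k_0$ to $k_1$, and let $\mu\ge1$ bound $\|w\|$ on $[k_0-W,k_1)$. Suppose first that $R\ge C_0\mu$, for a sufficiently large constant $C_0$. We show by induction that $x(j)=y(k_0+j)$ satisfies \eqref{tube} up to $t=N-1$.

By \eqref{loop}, the first tracking error in coordinate $i$ is at most $C\mu R^d\le C\mu R^{e_i(1)-1}$. This gives \eqref{tube} for $t=1$. If \eqref{tube} holds up to $t$, apply \eqref{track} with $\lambda=1$ and $J=\{k_0+1,\dots,k_0+t-1\}$. Lemma \ref{weights} gives
\[
|y_i(k_0+t+1)-v_i(k_0+t)|\le C\mu\sqrt{Q_{i,t}/Q_{i,t-1}}\le C\mu R^{g_i(t)-g_i(t-1)},
\]
where $C$ does not depend on $C_0$. For $t\le N-2$, \eqref{incr} bounds this by $(C/C_0)R^{e_i(t+1)}\le\eta R^{e_i(t+1)}$, which continues the induction. For $t=N-1$, both the exponent and the target vanish, so $\|y(k_1)\|\le C\mu$.

In any round, \eqref{loop} gives $\|y(k+1)\|\le\|v(k)\|+C(1+\|y(k)\|)^d+\|w(k)\|$. Thus each state of the round, including the last, is bounded by a fixed polynomial in $R$ and in the size of the perturbations that precede it in the round. Using this when $R<C_0\mu$, we see that every round ends with $\|y(k_1)\|\le C\mu^M$. Using it again in the following round gives
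\begin{equation}
\|y(t)\|\le C\Big(1+\max_{t-2N-W\le j<t}\|w(j)\|\Big)^M,\qquad t\ge N, \label{big2}
\end{equation}
because the first round ends by time $N$. Since $K=2N+2W$, this proves \eqref{big}.

\emph{Part 3.} Let $k\ge K$ and $\delta_k<\mu\le1$. By \eqref{big2}, $\|y(t)\|\le C$ on $[k-W,k]$. Apply \eqref{track} at each $t\in[k-W,k)$ with $\lambda=\mu$ and $J=[k-W,t)$. The determinants telescope, so
\[
\prod_{t=k-W}^{k-1}\prod_{i=1}^nq_i(t)=\prod_{i=1}^n\det\Big(I+\mu^{-2}\sum_{t=k-W}^{k-1}\phi_i(y(t))\phi_i(y(t))^T\Big)^{1/2}\le C\mu^{-P}.
\]
Every factor $q_i(t)$ is at least one, and at least $P+1$ rounds end in $(k-W,k]$. At one such ending time $t+1$, therefore, $\prod_iq_i(t)\le C\mu^{-P/(P+1)}$. Since $v(t)=0$, \eqref{track} gives $\|y(t+1)\|\le C\mu^{1/(P+1)}$.

No regressor is constant, so a short round satisfies $\|y(j+1)\|\le C\|y(j)\|+\|w(j)\|$. If $\mu$ is below a fixed threshold, all rounds from $t+1$ to $k$ are then short, and $\|y(k)\|\le C\mu^{1/(P+1)}$. Letting $\mu\downarrow\delta_k$ proves \eqref{small} below the threshold. Otherwise, \eqref{small} follows from \eqref{big}.

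For $w\equiv0$, \eqref{small} gives $y(k)=0$ for $k\ge K$. For small $y(0)$, the estimate for short rounds gives $\|y(k)\|\le C^k\|y(0)\|$ up to time $K$, which proves Lyapunov stability. \hfill$\square$

\section{Sensitivity of the Minimum Settling Time to Deterministic Perturbation}

This section shows that no controller settles before time $H$. The unfavorable trajectory is selected by a probabilistic argument, which is used again in Section IV. The first lemma combines the level-set bound for log-concave densities \cite{lovasz} with the grid method of Carbery, Christ and Wright \cite{ccw}.

\begin{lemma}\label{anti}
Let $X_1,\dots,X_n$ be independent with log-concave densities $\psi_1,\dots,\psi_n$. Let the polynomial $F$ contain the term $\beta x^\alpha$, with $\beta\ne0$ and $1\le|\alpha|\le d$, and no other term divisible by $x^\alpha$. Then
\[
\mathbb P\Big(|F(X)|<\varepsilon|\beta|\prod_j\psi_j(X_j)^{-\alpha_j}\Big)\longrightarrow0\quad\text{as }\varepsilon\downarrow0,
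\]
at a rate that depends only on $n$ and $d$.
\end{lemma}

\textbf{Proof} By rescaling, assume that $\max\psi_j=1$ and $\beta=1$. Let $s=\varepsilon^{1/(2d)}<1/3$.

First, $\mathbb P(\psi_j(X_j)<s)\le s$. To see this, measure $x$ from a mode of $\psi_j$ and let $x_0=\sup\{x:\psi_j(x)\ge s\}$. If $x_0=0$, there is no mass to the right of the mode. Otherwise, log-concavity gives $\psi_j(x)\ge s^{x/x_0}$ on $[0,x_0]$ and $\psi_j(x)\le s^{x/x_0}$ beyond $x_0$. So at most a fraction $s$ of the mass to the right of the mode lies beyond $x_0$. The left side is treated in the same way. The probability in the lemma is therefore at most $ns+\zeta$, where $\zeta=\mathbb P(|F(X)|<s^d)$.

Take $\alpha_j+1$ independent copies of each $X_j$. They form a grid of $m=\prod_j(\alpha_j+1)\le2^d$ points. Jensen's inequality, applied once in each coordinate, shows that $|F|<s^d$ on the whole grid with probability at least $\zeta^m$.

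The mixed divided difference of order $\alpha$ over this grid annihilates every monomial not divisible by $x^\alpha$, so its value on $F$ is one. If $|F|<s^d$ on the grid and the copies of each coordinate are at least $3s$ apart, this value has modulus at most $2^ds^d(3s)^{-d}<1$, which is impossible. Two given copies are within $3s$ of each other with probability at most $6s$, and there are at most $d(d+1)/2$ pairs. Hence $\zeta^m\le3d(d+1)s$. \hfill$\square$ \vspace{6pt}

Fix a controller and log-concave densities $\kappa_1,\dots,\kappa_n$ on $\mathbb R$, with $m_i=\max\kappa_i$. For a history $y(0),\dots,y(k)$, define
\begin{equation}
Z_i(k)=\frac1{\operatorname{vol}\Theta_i}\int_{\Theta_i}\prod_{t=1}^k\frac{\kappa_i\big(z_i(t)-\vartheta^T\phi_i(y(t-1))\big)}{m_i}\,d\vartheta . \label{Z}
\end{equation}
Then $1=Z_i(0)\ge Z_i(1)\ge\cdots$. If $Z_i(k-1)>0$, the ratio
\[
\psi_{ik}=m_iZ_i(k)/Z_i(k-1),
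\]
regarded as a function of $y_i(k)$, is a probability density. It is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}. For a large number $R$, let $\psi_{i0}$ be the uniform density on $[R,2R]$. In this section, $\rho$ denotes the sequence
\[
\rho_i(k)=\log\big(m_i/\psi_{ik}(y_i(k))\big).
\]
It measures the information gained at step $k$, and it satisfies
\begin{equation}
\rho_i(0)=\log(m_iR),\qquad\rho_i(k)\ge0,\qquad\sum_{j=1}^k\rho_i(j)=-\log Z_i(k). \label{info}
\end{equation}

For each $i$, each admissible ordering of $\mathcal A_i$, each $1\le l\le r\le p_i$ and each $t\ge r-l$, define
\[
D_{l,r}(t)=\det\big[y(t-j)^{\alpha_{l+j'}}\big]_{j,j'=0}^{r-l},\qquad D_{r+1,r}=1.
\]
Given $a>0$, call step $t$ \emph{$a$-regular} if $\rho(t)$ is finite and, for all these determinants and all coordinates $j$,
\begin{align}
\log|D_{l,r}(t)|&\ge\log|D_{l+1,r}(t-1)|+\alpha_l^T\rho(t)-a, \label{reg1}\\
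\log|y_j(t)|&\ge\rho_j(t)-a. \label{reg2}
\end{align}

\begin{lemma}\label{key}
The following statements hold uniformly over controllers.
\begin{enumerate}
\item If the steps before $t$ are $a$-regular and $y(t)$ is drawn from the density $\prod_i\psi_{it}$, then step $t$ is $a$-regular with probability at least $1-\epsilon(a)$. Here $\epsilon(a)\to0$ as $a\to\infty$, independently of $t$, $R$ and the history.
\item For each $a$ there are $c,R_1>0$ with the following property. If $R\ge R_1$, $\tau<H$, and the steps $0,\dots,\tau$ are $a$-regular, then $\|y(\tau)\|\ge cR$.
\item If $R\ge R_1$, $H=\infty$, and all steps are $a$-regular, then $y$ is unbounded.
\end{enumerate}
\end{lemma}

\textbf{Proof} As a polynomial in $y(t)$, the determinant $D_{l,r}(t)$ involves only the exponents $\alpha_l,\dots,\alpha_r$. The coefficient of $y(t)^{\alpha_l}$ is $D_{l+1,r}(t-1)$, which is nonzero by the regularity of the earlier steps. By admissibility, no other term is divisible by $y(t)^{\alpha_l}$. Statement 1) follows by applying Lemma \ref{anti} to these finitely many polynomials and to the coordinate functions.

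Next, we claim that
\begin{equation}
Z_i(k)\le C/|D_{l,r}(t)|\qquad\text{whenever }t<k. \label{vol}
\end{equation}
In \eqref{Z}, keep the $r-l+1$ factors whose regressors are evaluated at times $t-r+l,\dots,t$, and bound the other factors by one. Integrate the coefficients of $y^{\alpha_l},\dots,y^{\alpha_r}$ over the whole space. A linear change of variables gives $m_i^{-(r-l+1)}/|D_{l,r}(t)|$. The remaining coefficients range over a fixed box, so \eqref{vol} follows.

Statement 2) is clear for $\tau=0$ with $c\le1$. Let $\tau\ge1$, and let the steps $0,\dots,\tau$ be $a$-regular. Put $\bar\rho(j)=\rho(j)$ for $0\le j<\tau$ and $\bar\rho(j)=0$ otherwise. Fix $i$, an admissible ordering and $k\ge0$. The indices $j\in\{1,\dots,p_i\}$ with $0\le k-j<\tau$ form an interval $[l,r]$. If it is nonempty, iterating \eqref{reg1} and using \eqref{vol} gives
\[
\sum_{j=1}^{p_i}\alpha_j^T\bar\rho(k-j)\le\log|D_{l,r}(k-l)|+pa\le-\log Z_i(\min\{k,\tau\})+C+pa .
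\]
If it is empty, the left side is zero and the outer inequality still holds. Maximize over the orderings and use \eqref{info}. For a constant $C_1>0$ independent of $k$, $\tau$ and $R$, we obtain
\begin{equation}
\sum_{j=0}^k\bar\rho_i(j)\ge G_i\big(\bar\rho(k-1),\dots,\bar\rho(k-p)\big)+\log R-C_1-
\begin{cases}0,&k<\tau,\\ \rho_i(\tau),&k\ge\tau.\end{cases} \label{almost}
\end{equation}

Take $c=\exp(-C_1-a-1)$, and take $R_1$ with $\log R_1\ge C_1+2$ and $m_iR_1\ge1$ for all $i$. If $\|y(\tau)\|<cR$, then \eqref{reg2} gives $\rho_i(\tau)\le\log R-C_1-1$. By \eqref{almost}, $\bar\rho$ solves \eqref{LP} with $h=\tau$, so $\tau\ge H$. This proves 2).

For 3), suppose that $y$ is bounded. By \eqref{reg2}, $\rho$ is bounded, so the values of $G_i$ in \eqref{almost} have a bound $\bar G$ independent of $k$ and $\tau$. For each $i$, the series $\sum_j\rho_i(j)$ either converges or tends to infinity. For large $\tau$, each $i$ therefore satisfies $\rho_i(\tau)\le1$ or $\sum_{j<\tau}\rho_i(j)\ge1+\bar G$. In both cases $\bar\rho$ satisfies the constraints \eqref{LP} with $k\ge\tau$. Those with $k<\tau$ follow from \eqref{almost}. This contradicts $H=\infty$. \hfill$\square$ \vspace{6pt}

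The main result can now be stated.

\begin{theorem}\label{main}
Under Assumption 1, for every $\delta>0$,
\begin{equation}
H\le N^*\le H+p+1. \label{sandwich}
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item System \eqref{sys} is stabilizable.
\item Some controller makes \eqref{sys} fixed-time attractive.
\item $H<\infty$.
\end{enumerate}
\end{theorem}

\textbf{Proof} Theorem \ref{upper} gives the upper bound and shows that 3) implies 2). Clearly, 2) implies 1).

Fix any controller. Let each $\kappa_i$ be uniform on $[-\delta,\delta]$, choose $a$ with $\epsilon(a)<1$, and let $R\ge R_1$. By Lemma \ref{key}, one can successively select $y(0),y(1),\dots$ so that every step is $a$-regular. Then $Z_i(k)>0$ for all $k$, so the nested compact sets
\[
\{\vartheta\in\Theta_i:\ |z_i(t)-\vartheta^T\phi_i(y(t-1))|\le\delta\ \text{ for }1\le t\le k\}
\]
are nonempty. Take $\theta_i$ in their intersection, and set $w_i(t-1)=z_i(t)-\theta_i^T\phi_i(y(t-1))$. The selected sequence is then a closed-loop solution for one constant $\theta\in\Theta$, with $|w_i|\le\delta$.

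This solution satisfies $\|y(\tau)\|\ge cR$ for all $\tau<H$. Since $R$ is arbitrarily large, $N^*\ge H$. If $H=\infty$, the solution is unbounded, so 1) implies 3). \hfill$\square$ \vspace{6pt}

The horizon has a closed form when each equation contains a single unknown term. The fractional linear recursion in the proof is, after a change of variable, the one used for scalar stabilizability in \cite[Lemma 3.6]{liuli}.

\begin{theorem}\label{closed}
Let $\phi_i(y)=\prod_jy_j^{B_{ij}}$ for every $i$, where $B\in\mathbb N^{n\times n}$ is irreducible with spectral radius $b\ge1$. If $b\ge4$, then $H=\infty$. If $b<4$ and $\omega=\arccos(\sqrt b/2)$, then
\[
H=\lfloor\pi/\omega\rfloor-1,\qquad\big|N^*-\lfloor\pi/\omega\rfloor\big|\le1,\qquad N^*\le2\pi\,8^{(n-1)/2}+1 .
\]
\end{theorem}

\textbf{Proof} The constraints \eqref{LP} read $\sum_{j\le k}\rho(j)\ge\mathbf 1+B\rho(k-1)$. Multiplication by the positive left Perron vector of $B$, normalized to have sum one, turns a solution into a solution of the scalar program with $B$ replaced by $b$. Conversely, a scalar solution times a right Perron vector that is at least $\mathbf 1$ solves the vector program. It suffices to treat the scalar program.

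Let $S(k)=\sum_{j\le k}\rho(j)$ and $s_k=S(k-1)/S(k)$. By scaling, the margin one may be replaced by strict inequality. Thus $h$ is feasible exactly when there are $s_1,\dots,s_h\in(0,1]$ with
\[
s_0=0,\qquad b\,s_k(1-s_{k-1})<1,\qquad s_h=1 .
\]
Put $\sigma_0=0$ and $\sigma_k=1/(b(1-\sigma_{k-1}))$ as long as $\sigma_{k-1}\le1$, with $1/0=\infty$. By induction, the attainable values of $s_k$ are the points of $(0,1]$ below $\sigma_k$. Hence $H$ is the first $k$ with $\sigma_k>1$.

If $b\ge4$, then $\sigma_k\le1/2$ for all $k$. If $b=4\cos^2\omega$, induction gives
\[
\sigma_k=\frac{\sin k\omega}{2\cos\omega\,\sin(k+1)\omega},\qquad 1-\sigma_k=\frac{\sin(k+2)\omega}{2\cos\omega\,\sin(k+1)\omega}.
\]
So $H$ is the first $k$ with $(k+2)\omega>\pi$, which is $\lfloor\pi/\omega\rfloor-1$. The second claim is \eqref{sandwich} with $p=1$.

Finally, $\det(4I-B)$ is a nonzero integer, and every eigenvalue of $4I-B$ has modulus below $8$. Thus $4-b\ge8^{1-n}$, and $\omega\ge\sin\omega=\sqrt{4-b}/2$ gives the last claim. \hfill$\square$

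\begin{remark}
A long round drives the state to a high power of $\|y(k_0)\|$. The theorems describe the limits of feedback with unconstrained inputs, and they make no claim about small transients.
\end{remark}

\section{Minimum Expected Settling Time for Stochastic Discrete-time Systems}

In \cite{tatari}, the stochastic fixed-time property is a bound on the expected settling time that is uniform in the initial condition. Additive noise with a density prevents exact arrival at the origin, so the origin is replaced here by a bounded set.

\begin{assumption}
The variables $w_i(k)$ are mutually independent, and $w_i(k)$ has a log-concave density $\kappa_i$ that does not depend on $k$.
\end{assumption}

Gaussian, uniform and Laplace noises of any positive variance are included.

\begin{definition}[Minimum expected settling time]
For a bounded Borel set $\mathcal Y$, let $T_{\mathcal Y}=\inf\{k\ge0:y(k)\in\mathcal Y\}$. Define
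\[
N^*_{\mathbb P}=\inf\ \sup_{y(0)\in\mathbb R^n,\ \theta\in\Theta}\mathbb E[T_{\mathcal Y}],
\]
where the infimum is over all Borel controllers and all such sets $\mathcal Y$.
\end{definition}

\begin{theorem}\label{stoch}
Under Assumptions 1 and 2,
\[
H\le N^*_{\mathbb P}\le H+p+1 .
\]
If $H<\infty$, then under \eqref{ctrl} each moment $\mathbb E\|y(k)\|^q$, $q>0$, is bounded uniformly over $y(0)\in\mathbb R^n$, $\theta\in\Theta$ and $k\ge H+p+1$.
\end{theorem}

\textbf{Proof} Let $H<\infty$. Log-concave densities have finite moments of all orders, so the moment bound follows from \eqref{big}. Let $\mathcal Y$ be the closed ball of radius $C(1+\mu)^M$, with the constants of \eqref{big}, and let $\varepsilon=\mathbb P(\delta_K>\mu)$. The variables $\delta_{N+jK}$, $j\in\mathbb N$, are independent, and each exceeds $\mu$ with probability at most $\varepsilon$. Hence $\mathbb P(T_{\mathcal Y}>N+jK)\le\varepsilon^{j+1}$, and
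\[
\mathbb E[T_{\mathcal Y}]\le N+K\varepsilon/(1-\varepsilon)
\]
for large $\mu$. Letting $\mu\to\infty$ proves the upper bound.

For the lower bound, fix a controller, a set $\mathcal Y$ and a finite integer $h\le H$. Draw $y(0)$ uniformly from $[R,2R]^n$ and $\theta$ uniformly from $\Theta$, independently of each other and of the noise. Given $y(0)$, the density of $(y(1),\dots,y(k))$ is $\prod_im_i^kZ_i(k)$. The conditional density of $y(k)$ given the past is therefore $\prod_i\psi_{ik}$.

By Lemma \ref{key}, the steps $0,\dots,h-1$ are all $a$-regular with probability at least $1-h\epsilon(a)$. For $R$ large in terms of $a$ and $\mathcal Y$, this event implies $T_{\mathcal Y}\ge h$. A supremum is at least an average, so $\sup_{y(0),\theta}\mathbb E[T_{\mathcal Y}]\ge h(1-h\epsilon(a))$. Letting $a\to\infty$ shows that $N^*_{\mathbb P}\ge h$ for every finite $h\le H$. \hfill$\square$

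\section{Example Illustration}

The values of $N^*$ below hold for every box $\Theta$ and every $\delta>0$. By Theorem \ref{stoch}, $N^*_{\mathbb P}$ satisfies the same bounds under Assumption 2. \vspace{6pt}

\textbf{Example 1.} \emph{(Exponential cost of arbitrarily small perturbations)} Consider
\begin{align*}
y_i(k+1)&=\theta_i\,y_1^3(k)\,y_{i+1}(k)+u_i(k)+w_i(k),\qquad i<n,\\
y_n(k+1)&=\theta_n\,y_1^3(k)+u_n(k)+w_n(k).
\end{align*}
For $w\equiv0$, three steps suffice. A large $u(0)$ makes all coordinates of $y(1)$ nonzero for every $\theta\in\Theta$. Then $y(2)$ reveals $\theta$, and $u(2)$ gives $y(3)=0$.

The exponent matrix is irreducible. Its spectral radius $b\ge3$ satisfies $3\sum_{j=1}^nb^{-j}=1$, that is, $4-b=3b^{-n}$. Thus $\sin\omega=\frac{\sqrt3}2b^{-n/2}$ and $(b/4)^n\to1$. Theorem \ref{closed} gives
\[
N^*=\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)2^n .
\]
For $n=10$, one has $\lfloor\pi/\omega\rfloor=3714$, so $3713\le N^*\le3715$. Together with the last bound of Theorem \ref{closed}, this shows that the largest finite $N^*$ among the systems of that theorem is exponential in $n$. \vspace{6pt}

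\textbf{Example 2.} \emph{(A chain and a ring)} On a connected graph with $n$ nodes, let $\phi_i(y)=y_i^2\prod_{j\sim i}y_j$, where the product is over the neighbors of $i$. For a path,
\[
b=2+2\cos\frac\pi{n+1},\qquad\omega=\frac\pi{2n+2},\qquad 2n+1\le N^*\le2n+3 .
\]
For $n\ge3$, closing the path into a ring gives $b=4$. No controller then keeps all solutions bounded. \vspace{6pt}

\textbf{Example 3.} \emph{(Probing cannot be omitted)} Consider
\[
y_1(k+1)=\theta_1y_2^3(k)+u_1(k)+w_1(k),\qquad y_2(k+1)=\theta_2y_1^3(k)+u_2(k)+w_2(k).
\]
Here $b=3$, so $5\le N^*\le7$. Nevertheless, every certainty-equivalence controller $u_i(k)=-\hat\theta_i(k)\phi_i(y(k))$ has an unbounded solution, whatever causal estimator is used.

Start from $y(0)=(R,0)$ with $R$ large, and apply no perturbation to an equation when its regressor is zero. One coordinate then vanishes at each time. Denote the other by $x(k)$, and use the uniform densities $\kappa_i$ from the proof of Theorem \ref{main}. Let $L(k)=-\log Z_i(k)$ for the equation $i$ that produces $x(k)$, with $L(-1)=L(0)=0$. The value $Z_i$ does not change at the steps where equation $i$ has a zero regressor. By Lemma \ref{anti}, one can therefore select $x(k)$ so that $L(k)$ is finite and
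\[
\log|x(k)|\ge L(k)-L(k-2)-C,\qquad k\ge1 .
\]
By \eqref{vol}, $L(k)\ge3\log|x(k-1)|-C$. Hence $L(1)\ge3\log R-C$, and
\[
L(k)\ge3\big(L(k-1)-L(k-3)\big)-C,\qquad k\ge2 .
\]
Induction gives $L(k)\ge\frac94L(k-1)-C\ge2L(k-1)$, so $\log|x(k)|\ge\frac34L(k)-C\to\infty$. As in the proof of Theorem \ref{main}, this sequence is a solution for some $\theta\in\Theta$ and $|w_i|\le\delta$.

\section{Conclusion}

For fully actuated DT polynomial systems with independent unknown coefficients and bounded perturbations, a fixed deadline is achievable whenever boundedness is. A linear program in the exponents locates the earliest deadline to within $p+1$ steps, and the same bounds hold in expectation under independent log-concave noise. The exact position of $N^*$ in this interval is not determined here, and no stopping rule for the search over horizons is given outside the class of Theorem \ref{closed}. Coefficients shared between equations, unknown input gains and underactuated systems are not covered by the lower bound.

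\begin{thebibliography}{99}
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, pp. 751--766, 2000.
\bibitem{haddad} W. M. Haddad and J. Lee, ``Finite-time stability of discrete autonomous systems,'' \emph{Automatica}, vol. 122, 109282, 2020.
\bibitem{polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 2106--2110, 2012.
\bibitem{tatari} F. Tatari and H. Modares, ``Deterministic and stochastic fixed-time stability of discrete-time autonomous systems,'' arXiv:2202.11225, 2022.
\bibitem{rubaiyat} S. Rubaiyat and J. I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems, Part I: Extinction-based Lyapunov functions,'' arXiv:2610.00657, 2026.
\bibitem{picchiotti} F. Picchiotti, T. Alves Lima, and A. Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.
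\bibitem{guo} L. Guo, ``On critical stability of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Autom. Control}, vol. 42, pp. 1488--1499, 1997.
\bibitem{lixie} C. Li and L.-L. Xie, ``On robust stability of discrete-time adaptive nonlinear control,'' \emph{Syst. Control Lett.}, vol. 55, pp. 452--458, 2006.
\bibitem{xieguo} L.-L. Xie and L. Guo, ``Fundamental limitations of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Autom. Control}, vol. 44, pp. 1777--1782, 1999.
\bibitem{lixieguo} C. Li, L.-L. Xie, and L. Guo, ``A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems,'' \emph{Commun. Inf. Syst.}, vol. 6, pp. 273--298, 2006.
\bibitem{lilam} C. Li and J. Lam, ``Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm,'' \emph{SIAM J. Control Optim.}, vol. 51, pp. 1128--1151, 2013.
\bibitem{liuli} Z. Liu and C. Li, ``Is it possible to stabilize discrete-time parameterized uncertain systems growing exponentially fast?'' arXiv:1810.08128, 2018.
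\bibitem{liuexp} Z. Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.
\bibitem{liugain} Z. Liu, ``A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain,'' arXiv:2610.26665, 2026.
\bibitem{liuvec} Z. Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' arXiv:2608.08028, 2026.
\bibitem{feldbaum} A. A. Feldbaum, ``Dual control theory. I,'' \emph{Autom. Remote Control}, vol. 21, pp. 874--880, 1960.
\bibitem{lovasz} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, pp. 307--358, 2007.
\bibitem{ccw} A. Carbery, M. Christ, and J. Wright, ``Multidimensional van der Corput and sublevel set estimates,'' \emph{J. Amer. Math. Soc.}, vol. 12, pp. 981--1015, 1999.
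\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, pp. 335--343, 1973.
\end{thebibliography}

\end{document}
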